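# Same Evidence, Different Verdicts: Chaos in Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether social learning is reproducible. Two copies of a society see the same signals, update by Bayes' rule, and pool their posteriors by the same power mean of order $p$. Only their priors differ. With two states and $p>0$, the copies always merge, even when both oscillate forever. With three states, every $p>0$ admits societies whose members would each learn the truth alone but whose social belief is chaotic. Small changes in the prior grow exponentially, and any two distinct priors leave the copies nearly certain of different states a positive fraction of the time. Among positive orders, correct specification excludes chaos exactly when $p\le 1$. Rules with $p\le 0$ are reproducible, apart from knife-edge cases that I leave open.

JEL Classification: C62, D83
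Keywords: Social learning, model misspecification, merging of opinions, chaos

> "Different minds may set out with the most antagonistic views, but the progress of investigation carries them by a force outside of themselves to one and the same conclusion."
>
> —Charles Sanders Peirce, *How to Make Our Ideas Clear*

> "[I]t may happen that small differences in the initial conditions produce very great ones in the final phenomena."
>
> —Henri Poincaré, *Science and Method*

## 1 Introduction

A committee's judgment carries authority partly because it is thought to be reproducible. A second committee, with the same methods and the same evidence, should reach about the same conclusion. This is a weaker demand than accuracy, since a committee can be reliably wrong.

A single Bayesian meets the demand, however wrong her model is. If her prior odds change by one percent, so do all her posterior odds. This paper asks whether a group of Bayesians who average their beliefs meets it too.

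I use the model of Chen (2025). In each period, individuals update a common social belief with their own signals, and their posteriors are pooled by a weighted power mean of order $p$. The case $p=1$ is DeGroot's rule. Chen shows that for $p>0$ the social belief can oscillate forever although every member would learn the truth in isolation. That result concerns one run of the process. It leaves open whether the oscillations are dictated by the evidence. To find out, I run the society twice on the same signals, starting from different priors.

**Example 1 (A Meeting That Magnifies a Difference).** Two individuals use DeGroot's rule with equal weights. The social belief $v$ is split evenly between states $a$ and $c$, with negligible mass on $b$. Individual 1 sees a signal with likelihoods proportional to $(4,100,1)$ in states $(a,b,c)$. Individual 2's signal is uninformative. The meeting multiplies the three probabilities by factors proportional to
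$$(m+4,\; m+100,\; m+1),\qquad m=4v(a)+100v(b)+v(c).$$
Now raise the prior odds of $a$ by 1%. After the meeting, the odds of $a$ against $c$ are higher by about 0.90%, but the odds of $a$ against $b$ are higher by about 1.11%. Averaging dampens the change in one comparison and magnifies it in another.

The long run depends on which effect prevails. With two states and $p>0$ there is only damping, and the two runs have finite expected disagreement summed over all dates (Theorem 1). The same theorem establishes reproducibility, with any number of states, for $p=0$, for $p<0$ in the absence of ties, and for correctly specified individuals when $0<p\le1$.

The main result is that magnification can prevail with three states (Theorem 2). For every $p>0$, every group of at least two members, and all weights, there is a society of individually consistent learners whose social belief is *chaotic*. Any two distinct priors, however close, almost surely lead to opposite near-certainties at a positive fraction of dates. When $p>1$, the individuals can even be correctly specified. An observer who knows every model and every signal, but has slight uncertainty about the prior, cannot track what such a group believes (Corollary 1).

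### 1.1 Related Literature

**Non-Bayesian Social Learning.** Under correct specification, Jadbabaie et al. (2012) prove learning for a linear rule, and Molavi et al. (2018) prove it for power means with $p\in[-1,1]$. The closest paper is Chen (2025), from which I take the model, the notion of consistency, and the weighted $p$-entropy. The failures identified there are wrong limits, multiple limits, and oscillation. Bervoets et al. (2025) study a misspecified agent who averages her prior with her posterior, and find persistent fluctuations under constant weights. Dong and Marzen (2024) report signatures of transient chaos in an opinion model with confirmation and in-group biases. I know of no earlier proof that averaging Bayesian posteriors about a fixed state can be chaotic.

**Merging and Misspecified Learning.** Blackwell and Dubins (1962) prove merging for Bayesians, and Berk (1966) describes the limits of misspecified posteriors. Acemoglu et al. (2016) show that agreement is fragile when agents are uncertain about the signal distribution and disagree about it. Here the two copies have identical models. Misspecified beliefs can also cycle when actions affect the data (Nyarko, 1991). Here the data are exogenous and i.i.d.

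**Shear-Induced Chaos.** The construction uses a known mechanism, in which occasional kicks alternate with relaxation along a strongly sheared direction (Zaslavsky, 1978; Wang and Young, 2003; Lin and Young, 2008). I also borrow the use of randomness to control Lyapunov exponents (Lian and Stenlund, 2012; Blumenthal et al., 2017) and the passage from a positive exponent to the separation of two trajectories (Baxendale and Stroock, 1988). Overshooting as in (3) below drives the chaos of multiplicative weights in Palaiopanos et al. (2017). The contribution here is to produce this mechanism from belief pooling, with finitely many signals and consistent individuals, and to control it from every prior. No theorem from these papers is needed in the proofs.

Section 2 presents the model. Sections 3 and 4 state the positive and negative results. Section 5 concludes. Proofs are in the appendix.

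## 2 Model Setup

### 2.1 Learning and Pooling

The state space $\Theta$ is finite, and the true state $\theta^*$ is fixed. There are $n\ge2$ individuals, with positive weights $w_i$ that sum to one. Signal profiles $s_t$ in a finite set $S=\times_iS_i$ are drawn independently over time from $l(\cdot|\theta^*)$. Each $l(\cdot|\theta)$ has full support on $S$, and signals may be correlated across individuals.

Individual $i$ perceives her signal distribution to be $\hat l_i(\cdot|\theta)>0$. Given the social belief $v_t$, individual posteriors and the next social belief are
$$\mu_{i,t}(\theta)\propto v_t(\theta)\,\hat l_i(s_{i,t}|\theta),\qquad v_{t+1}(\theta)\propto\Big(\sum_iw_i\,\mu_{i,t}(\theta)^p\Big)^{1/p}.$$
The geometric mean is used when $p=0$. The initial social belief $v_1$ has full support, and I call it the *prior*.

Throughout, perceptions are *regular*: for each $i$ and $\theta$, some signal has strictly higher perceived likelihood in $\theta$ than in any other state. I call such a signal *good news* for $\theta$. Perceptions are *consistent* if, whichever state $\theta^*$ is true,
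$$\mathbb E\log\frac{\hat l_i(s_i|\theta)}{\hat l_i(s_i|\theta^*)}<0\qquad\text{for all }i\text{ and }\theta\ne\theta^*.$$
Each individual would then learn the truth alone. Perceptions are *correct* if each $\hat l_i$ equals the marginal $l_i$ of $l$. Correct perceptions are consistent.

Chen's *weighted $p$-entropy* is
$$\mathcal D_p^w(\theta',\theta)=\frac1p\,\mathbb E\log\sum_iw_i\Big(\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)}\Big)^p.$$
A state $\theta$ is a *strict minimizer* if $\mathcal D_p^w(\theta',\theta)<0$ for all $\theta'\neq\theta$.

### 2.2 Reproducibility and Chaos

Write $X_t=\log v_t$, viewed in $\mathbb R^\Theta$ modulo constant vectors, with norm $\|X\|=\max_\theta X_\theta-\min_\theta X_\theta$. Let $\tilde v_t$ be the social belief generated from another prior by the *same* signals. The largest discrepancy in log-odds between the two copies is
$$d_t=\|\tilde X_t-X_t\|.$$

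**Definition 1 (Reproducibility).** Learning is *reproducible* if, for every prior $v_1$, almost surely $\sup_td_t\to0$ as $\tilde v_1\to v_1$.

**Definition 2 (Chaos).** Learning is *chaotic* if both of the following hold.

(a) There is $\lambda>0$ such that, for every prior and every direction $\delta\ne0$, almost surely
$$\liminf_{t\to\infty}\frac1t\log\Big\|\frac{\partial X_t}{\partial X_1}\,\delta\Big\|\ge\lambda.$$

(b) For every $\varepsilon\in(0,1/2)$ there is $\rho>0$ with the following property. For any two distinct priors, almost surely, the dates at which the two copies assign probability above $1-\varepsilon$ to different states have lower density at least $\rho$.

Part (a) says that the Lyapunov exponent is positive. In part (b), $\rho$ does not depend on the priors. Bringing them closer can postpone disagreement but cannot push its long-run frequency below $\rho$.

### 2.3 The Pooling Map

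A signal profile determines an *array* of log-likelihoods $\ell_{i\theta}=\log\hat l_i(s_i|\theta)$. Each row $\ell_i$ matters only up to a constant. Put $|\ell|=\max_i\|\ell_i\|$. One period maps $X$ to $G_\ell(X)=X+g_\ell(v)$, where
$$g_\ell(v)_\theta=\frac1p\log\sum_iw_i\Big(\frac{e^{\ell_{i\theta}}}{\sum_{\theta'}v(\theta')e^{\ell_{i\theta'}}}\Big)^p.\tag{1}$$
If all rows agree, $G_\ell$ is a translation. Adding a common vector to all rows amounts to translating $X$ before applying $G_\ell$.

## 3 When Is Learning Reproducible?

**Theorem 1 (Reproducibility).** *Learning is reproducible in each of the following cases.*

*(i) $p=0$.*

*(ii) $p>0$ and $|\Theta|=2$. Here $d_t$ never increases, and there is a constant $C$, independent of the priors, such that*
$$\mathbb E\sum_{t\ge1}|\tilde v_t(\theta^*)-v_t(\theta^*)|\le Cd_1.\tag{2}$$

*(iii) $p<0$ and $\mathcal D_p^w(\theta',\theta)\ne0$ for all $\theta'\ne\theta$.*

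*(iv) $0<p\le1$ and perceptions are correct.*

Part (ii) needs neither consistency nor convergence. By (2), the copies merge almost surely. Thus the oscillations in Chen's binary examples are eventually determined by the signals alone.

For part (iii), I show that beliefs converge almost surely to a strict minimizer. The argument follows Chen's Proposition 2, which builds on Frick et al. (2023). For negative orders, the ranking hypothesis of that proposition turns out to be unnecessary. Convergence in part (iv) is known (Molavi et al., 2018), and I include the short argument.

## 4 Chaos With Three States

**Theorem 2 (Chaos).** *Let $|\Theta|=3$. Fix any $p>0$, any $n\ge2$, and any weights $w$.*

*(i) There is a society with regular and consistent perceptions in which learning is chaotic whichever state is true.*

*(ii) If $p>1$, there is a society with regular and correct perceptions in which learning is chaotic in one true state.*

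Table 1 combines the two theorems.

| Order | Two states | Three states, consistent | Three states, correct |
|---|---|---|---|
| $p=0$, or $p<0$ without ties | reproducible | reproducible | reproducible |
| $0<p\le1$ | reproducible | chaos possible | reproducible |
| $p>1$ | reproducible | chaos possible | chaos possible |

Table 1: Reproducibility of Power-Mean Learning

**Corollary 1 (The Evidence Does Not Determine the Belief).** *Suppose learning is chaotic, and the prior is drawn from an atomless distribution independently of the signals. For any forecasts $\hat v_t$ that depend only on the signal sequence, almost surely*
$$\limsup_{t\to\infty}\|\hat v_t-v_t\|_{TV}\ge1/2.$$

The distribution of the prior may be concentrated on an arbitrarily small set. The next corollary shows that the instability does not rest on exact parameter values.

**Corollary 2 (Robustness).** *Take a society constructed for Theorem 2, in a true state in which it is chaotic. After any sufficiently small perturbation of $l$ and $\hat l$, Definition 2(a) still holds. Moreover, any two distinct priors almost surely yield beliefs that differ by at least a fixed amount at a positive fraction of dates.*

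### 4.1 Proof Sketch of Theorem 2

Let $\Theta=\{a,b,c\}$ with $c$ true, and let $x$ and $y$ be the log-odds of $a$ and $b$ against $c$.

**Routine Periods.** Most signals are weak, and individuals read them in opposite directions. On average, they move each individual toward the truth. Pooling instead moves $(x,y)$ along lines of large slope $B$ toward a curve of rest points. These periods nearly conserve $u=y-Bx+\text{const}$. Where $b$ is very unlikely, they undo a small displacement of $x$ and, in doing so, move $y$ by $B$ times as much.

**Kicks.** Occasionally everyone receives strong news in favor of $b$ and disagrees slightly about $a$. The effect of this disagreement on $x$ is small, but it depends on whether the news has made $b$ likely. Once routine periods have amplified it, the net effect is approximately
$$u\mapsto u+rk\big(\tfrac12-\sigma(u+\zeta)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{3}$$
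Here $k$ is a constant, $r$ is a large random amplitude, and $\zeta$ is the random strength of the news. The map pushes $u$ toward the center, which keeps beliefs recurrent. It also overshoots, which separates nearby beliefs.

**A One-Period Inequality.** The approximation (3) fails when kicks arrive close together, and some directions are contracted. The proof handles all cases at once with a function that rises in expectation from every belief and in every direction.

**Proposition 1 (Expansion and Recurrence).** *Fix $p>0$, $n\ge2$ and $w$. There exist a finitely supported distribution $\nu$ on arrays, a number $\lambda>0$, a Lipschitz function $W\ge0$ with compact sublevel sets, and a bounded Lipschitz function $\beta$ such that, with*
$$\Phi(X,\delta)=\log\|\delta\|-W(X)+\beta(X,\delta/\|\delta\|),$$
*the following hold.*

*(i) $\mathbb E_\nu\,\Phi\big(G_\ell(X),DG_\ell(X)\delta\big)\ge\Phi(X,\delta)+2\lambda$ for all $X$ and all $\delta\ne0$.*

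*(ii) $\mathbb E_\nu\, W(G_\ell(X))\le W(X)-2\lambda$ outside a compact set.*

*(iii) For all $i$ and $\theta\ne c$, $\mathbb E_\nu(\ell_{i\theta}-\ell_{ic})<0$. If $p>1$, also $\mathbb E_\nu\, e^{\ell_{i\theta}-\ell_{ic}}<1$.*

Part (i) gives the positive exponent. Together with part (ii), it forces the copies to be apart, and away from the boundary of the simplex, a positive fraction of the time. From such a position, a finite string of signals drives them to opposite near-certainties. Part (iii) allows $\nu$ to be implemented by consistent or correct perceptions.

## 5 Conclusion

Averaging beliefs can destroy a stability that every individual Bayesian has. With two states, a group that uses a rule of positive order may fail to learn, but a second group given the same evidence fails in the same way. With three states, arbitrarily small differences in the starting point can decide what the group believes at arbitrarily late dates.

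Theorem 2 is an existence result. Its signals are strongly correlated across individuals, as Chen's model permits, and the constants $\lambda$ and $\rho$ that the proof delivers are very small. I have not determined whether chaos occurs with independent signals, or how large these constants can be.

## Bibliography

Acemoglu, Daron, Victor Chernozhukov, and Muhamet Yildiz (2016) "Fragility of asymptotic agreement under Bayesian learning," *Theoretical Economics*, 11, 187–225.

Baxendale, Peter H. and Daniel W. Stroock (1988) "Large deviations and stochastic flows of diffeomorphisms," *Probability Theory and Related Fields*, 80, 169–215.

Berk, Robert H. (1966) "Limiting behavior of posterior distributions when the model is incorrect," *The Annals of Mathematical Statistics*, 37, 51–58.

Bervoets, Sebastian, Mathieu Faure, and Ludovic Renou (2025) "Non-Bayesian learning in misspecified models," arXiv:2503.18024.

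Blackwell, David and Lester Dubins (1962) "Merging of opinions with increasing information," *The Annals of Mathematical Statistics*, 33, 882–886.

Blumenthal, Alex, Jinxin Xue, and Lai-Sang Young (2017) "Lyapunov exponents for random perturbations of some area-preserving maps including the standard map," *Annals of Mathematics*, 185, 285–310.

Chen, Jaden Yang (2025) "The wisdom of crowds or group irrationality? Non-Bayesian social learning with misspecification," working paper, December 21.

Dong, Emily and Sarah Marzen (2024) "Cognitive biases can move opinion dynamics from consensus to signatures of transient chaos," arXiv:2405.19128.

Frick, Mira, Ryota Iijima, and Yuhta Ishii (2023) "Belief convergence under misspecified learning: A martingale approach," *The Review of Economic Studies*, 90, 781–814.

Jadbabaie, Ali, Pooya Molavi, Alvaro Sandroni, and Alireza Tahbaz-Salehi (2012) "Non-Bayesian social learning," *Games and Economic Behavior*, 76, 210–225.

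Lian, Zeng and Mikko Stenlund (2012) "Positive Lyapunov exponent by a random perturbation," *Dynamical Systems*, 27, 239–252.

Lin, Kevin K. and Lai-Sang Young (2008) "Shear-induced chaos," *Nonlinearity*, 21, 899–922.

Molavi, Pooya, Alireza Tahbaz-Salehi, and Ali Jadbabaie (2018) "A theory of non-Bayesian social learning," *Econometrica*, 86, 445–490.

Nyarko, Yaw (1991) "Learning in mis-specified models and the possibility of cycles," *Journal of Economic Theory*, 55, 416–427.

Palaiopanos, Gerasimos, Ioannis Panageas, and Georgios Piliouras (2017) "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos," *Advances in Neural Information Processing Systems*, 30.

Wang, Qiudong and Lai-Sang Young (2003) "Strange attractors in periodically-kicked limit cycles and Hopf bifurcations," *Communications in Mathematical Physics*, 240, 509–529.

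Zaslavsky, George M. (1978) "The simplest case of a strange attractor," *Physics Letters A*, 69, 145–147.

## A Proofs

### A.1 Auxiliary Results

By (1), $g_\ell(v)$ is smooth in $(\ell,v)$, up to and including the boundary of the simplex. The belief $v$ has bounded derivatives of every order in $X$. Hence each derivative of $g$ in $(\ell,X)$ is bounded uniformly in $X$ when $\ell$ stays bounded.

**Lemma 1 (One-Period Bounds).** *For every array, $\|g_\ell\|\le|\ell|$ and*
$$e^{-|\ell|}\|\tilde X-X\|\le\|G_\ell(\tilde X)-G_\ell(X)\|\le2\|\tilde X-X\|.$$

*Proof.* The difference $g_\ell(v)_\theta-g_\ell(v)_{\theta'}$ lies between the smallest and the largest of the numbers $\ell_{i\theta}-\ell_{i\theta'}$. This gives the first bound.

The derivative of $\log\mu_i(\theta)$ in direction $\delta$ is $\delta_\theta-\mu_i\cdot\delta$. Therefore, modulo constants,
$$(DG_\ell\,\delta)_\theta=\delta_\theta-\sum_i\pi_i(\theta)\,\mu_i\cdot\delta,\qquad \pi_i(\theta)=\frac{w_i\mu_i(\theta)^p}{\sum_jw_j\mu_j(\theta)^p}.\tag{4}$$
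For every $\theta$, the probability vector $\sum_i\pi_i(\theta)\mu_i$ dominates $e^{-|\ell|}v$. So $g_\ell$ is Lipschitz in $X$ with constant $1-e^{-|\ell|}$, which gives the other two bounds. □

### A.2 Proof of Theorem 1

**Part (i).** When $p=0$, $G_\ell$ is translation by $\sum_iw_i\ell_i$, so $d_t=d_1$.

**Part (ii).** Call the states $0$ and $1$. Let $x$ be the log-odds of state 1, and let $v=\sigma(x)$ and $\mu_i$ be its social and individual probabilities. Let $L_i$ be individual $i$'s perceived likelihood ratio, and put $m_i=1-v+vL_i$. Then $\pi_i(0)\propto w_im_i^{-p}$ and $\pi_i(1)\propto\pi_i(0)L_i^p$. By (4),
$$1-G_\ell'(x)=\frac{\sum_{i<j}\pi_i(0)\pi_j(0)(L_i^p-L_j^p)(\mu_i-\mu_j)}{\sum_j\pi_j(0)L_j^p},\qquad \mu_i-\mu_j=\sigma'(x)\frac{L_i-L_j}{m_im_j}.$$
Every term is nonnegative, and $G_\ell'>0$ by the proof of Lemma 1. So $d_t$ never increases.

By regularity, there is a profile $s^\circ$ with $L_1\ne L_2$. At this profile, $G_\ell'\le1-\kappa\sigma'$ for some $\kappa>0$. Integrating between the two log-odds gives
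$$d_{t+1}\le d_t-\kappa\,|\tilde v_t-v_t|\,\mathbf 1\{s_t=s^\circ\}.$$
The profile $s^\circ$ has positive probability, and $s_t$ is independent of $(v_t,\tilde v_t)$. Taking expectations and summing yields (2).

**Parts (iii) and (iv).** Let $E$ be the event that $v_t(\theta)\to1$ for some strict minimizer $\theta$. By (1), for any $\theta$, the log-odds of $\theta'$ against $\theta$ change in period $t$ by
$$Z_t(\theta')+O(1-v_t(\theta)),\tag{5}$$
where the $Z_t(\theta')$ are i.i.d. with mean $\mathcal D_p^w(\theta',\theta)$.

*Step 1: It suffices to show $\mathbb P(E)=1$.* On $E$, (5) and the strong law imply that $1-v_t(\theta)$ decays exponentially. While $d_t\le1$, we have $\|\tilde v_t-v_t\|_1\le Cd_t(1-v_t(\theta))$. Since $g_\ell$ is Lipschitz in $v$,
$$d_{t+1}\le d_t\big(1+C'(1-v_t(\theta))\big).$$
The product of these factors is almost surely a finite number $M$ that does not depend on $\tilde v_1$. Thus $d_1\le1/M$ implies $\sup_td_t\le Md_1$.

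*Step 2: Safe states.* Let $q(v)$ be the probability of $E$ from prior $v$. Call $\theta$ *safe* if $\inf\{q(v):v(\theta)\ge r\}>0$ for every $r\in(0,1)$. I claim that $\theta$ is safe if $\mathcal D_p^w(\theta',\theta)\neq0$ for all $\theta'\ne\theta$ and every $\theta'$ with $\mathcal D_p^w(\theta',\theta)>0$ is safe.

Take $\varepsilon>0$ below all the numbers $|\mathcal D_p^w(\theta',\theta)|$. Choose $R>0$ so that the error in (5) is at most $\varepsilon$ whenever all log-odds against $\theta$ are at most $-R$. By the strong law, there is $R'>0$ such that the following event has probability at least $1/2$:

- for each $\theta'$ with negative mean, the partial sums of $Z_t(\theta')+\varepsilon$ stay below $R'$ and tend to $-\infty$;
- for each $\theta'$ with positive mean, the partial sums of $Z_t(\theta')-\varepsilon$ tend to $+\infty$.

From $v(\theta)\ge r$, a run of good news for everyone, of bounded length, takes all log-odds below $-R-R'$. Suppose the event above follows. If $\theta$ is a strict minimizer, then $v_t(\theta)\to1$. Otherwise some log-odds eventually exceed $-R$. At the first such date, the most likely state other than $\theta$ has positive mean and has probability at least $e^{-R}/|\Theta|$. That state is safe, so the strong Markov property proves the claim.

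*Step 3: Negative orders.* Put $I(\theta)=-\sum_iw_i\mathbb E\log\hat l_i(s_i|\theta)$. For $p<0$, the power mean is at most the geometric mean, so
$$\mathcal D_p^w(\theta',\theta)\le I(\theta)-I(\theta').$$
Hence $\mathcal D_p^w(\theta',\theta)>0$ implies $I(\theta')<I(\theta)$. By induction on $I$, every state is safe, and so $\inf q>0$. Lévy's 0–1 law gives $q(v_t)\to\mathbf 1_E$ almost surely. Thus $\mathbb P(E)=1$.

*Step 4: Correct perceptions.* Let $0<p\le1$. For $\theta\ne\theta^*$, Jensen's inequality gives $\mathcal D_p^w(\theta,\theta^*)\le\mathcal D_1^w(\theta,\theta^*)<0$. So $\theta^*$ is safe.

The power mean lies between the geometric and arithmetic means. The normalizing constant of the pooling rule is therefore at most one, and
$$\log v_{t+1}(\theta^*)\ge\sum_iw_i\log\mu_{i,t}(\theta^*).$$
The conditional expectation of $\log(\mu_{i,t}(\theta^*)/v_t(\theta^*))$ is a Kullback–Leibler divergence. Thus $\log v_t(\theta^*)$ is a nonpositive submartingale and has a finite limit. It follows that $\inf_tq(v_t)>0$ almost surely, and Lévy's law again gives $\mathbb P(E)=1$. □

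### A.3 Proof of Proposition 1

#### A.3.1 The Arrays

Fix nonzero numbers $z_i$ with $\sum_iw_iz_i=0$ and $\sum_iw_iz_i^2=1$. For $\xi\in\mathbb R^\Theta$ and $h>0$, define
$$\ell^\pm(\xi,h)_{i\theta}=\pm\sqrt{h/p}\;z_i\xi_\theta-\tfrac h2z_i^2\xi_\theta^2.$$

**Lemma 2 (Weak Disagreement).** *Put $\eta=\pm\sqrt{h/p}$. For the array $\ell^\pm(\xi,h)$, modulo constants,*
$$g(v)=-h\,(v\cdot\xi)\,\xi+\eta^3R_\xi(\eta,v),$$
*where $R_\xi$ is smooth in $\eta$ and in $v$ on the closed simplex.*

*Proof.* The logarithm of the ratio in (1) is
$$\eta z_i(\xi_\theta-v\cdot\xi)-\tfrac p2\eta^2z_i^2\xi_\theta^2+\eta^2b_i(v)+O(\eta^3),$$
with $b_i$ independent of $\theta$. To second order, $g(v)_\theta$ is the $w$-mean of these numbers plus $p/2$ times their $w$-variance. Up to a term independent of $\theta$, this equals
$$\tfrac p2\eta^2\big[(\xi_\theta-v\cdot\xi)^2-\xi_\theta^2\big]=-h(v\cdot\xi)\xi_\theta+\text{const}.$$
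Taylor's theorem gives the smooth remainder. □

Fix $k\in(0,1/2)$, with $k<(1-1/p)/2$ if $p>1$. The other constants are chosen in the order
$$A,\ H,\ B,\ K\ \text{(large)},\qquad \kappa,\ \gamma,\ \gamma',\ \varepsilon_0,\ h\ \text{(small)}.$$
Let $x=X_a-X_c$ and $y=X_b-X_c$, and let $e_\theta$ be the unit vector of state $\theta$. I use three kinds of random array.

- A *routine* array is $\ell^\pm(\xi^\circ,h)$ with a fair sign, where $\xi^\circ=(1-k,\,B-k,\,-k)$.
- A *probe* of $\theta\in\{a,b\}$ is $\ell^+(e_\theta-\frac k2\mathbf 1,\,r/B)$, with $r$ uniform on $[A,2A]$.
- A *kick* translates $(x,y)$ by $\big(\zeta+3\log B-\log(1-k)\big)(1/B,\,1)$, with $\zeta$ uniform on $[-H,H]$, and then applies an independent probe of $a$. By Section 2.3, this is a single array.

Put $x_0=\log\frac k{1-k}$, and define new coordinates
$$u=y+3\log B-B(x-x_0),\qquad f=\log\Big(e^{x-x_0}+\frac{B-k}k\,e^y\Big).$$
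Write $\delta x,\delta y,\delta u,\delta f,\delta v$ for derivatives in direction $\delta$. Then
$$\delta u=\delta y-B\,\delta x,\qquad \delta f=(1-\omega)\,\delta x+\omega\,\delta y,\qquad \omega=\frac{B-k}k\,e^{y-f}\in(0,1).\tag{6}$$
The determinant of this system has absolute value at least one. So $|\delta u|+|\delta f|$ is comparable to $\|\delta\|$, uniformly in $X$.

In $(x,y)$ coordinates, $\xi^\circ=(1,B)$. In this direction $u$ is constant and $f$ increases at rate at least one. Hence sets on which $u$ and $f$ are bounded are bounded. Also, the translation in a kick changes neither $u$ nor $\delta$.

For $\varepsilon_0\in(0,1)$, define
$$N=\max\{|\delta u|,\ \varepsilon_0\|\delta\|\},\qquad V=\sqrt H\,\log\Big(1+e^{(|u|-H/2)/\sqrt H}\Big),$$
$$P=\frac{B|\delta f|}{\max\{|\delta u|,\ B|\delta f|/2\}}=\min\Big\{2,\ \frac{B|\delta f|}{|\delta u|}\Big\}.$$
The functions in the proposition will be
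$$W=V+\kappa K|f|,\qquad \Phi=\log N-W-\kappa P.$$
They have the required form, since $\log(N/\|\delta\|)$ and $P$ are bounded Lipschitz functions of $(X,\delta/\|\delta\|)$.

Below, a prime on a variable denotes its value after one period, with $\delta'=DG_\ell(X)\delta$, and $\Delta$ denotes its change. Finally, put
$$Y_a=\frac{A\,|\delta v(a)|}{N},\qquad Y_b=\frac{A\,|\delta v(b)|}{BN}.$$
Both lie in $[0,A/\varepsilon_0]$, because $|\delta v(\theta)|\le\|\delta\|$.

#### A.3.2 Probes

**Lemma 3 (Probes).** *Let $C_0=5e^6$. If $B$ is large given $A$, then for all $\varepsilon_0$, $X$ and $\delta\ne0$, a probe of $\theta$ satisfies $|\Delta u|\le3A$ and*
$$\mathbb E\,\Delta\log N\ \ge\ \tfrac12\log^+Y_\theta-C_0\min\{Y_\theta,1/Y_\theta\}-6A/B.$$

*Proof.* The array treats the other two states alike, so it acts as $X\mapsto X+\varphi(r/B,v(\theta))\,e_\theta$. By Lemma 2, for small $t$ and all $m\in[0,1]$,
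$$\varphi(t,m)=-t(m-k/2)+O(t^{3/2}),\qquad |\partial_m\varphi|\le\tfrac32t,\qquad \partial_t\partial_m\varphi\le-\tfrac12.\tag{7}$$
Adding $e_a$ changes $u$ by $-B$, and adding $e_b$ changes it by $1$. This gives $|\Delta u|\le3A$.

Write $Y=Y_\theta$. Since $\delta'=\delta+\partial_m\varphi\cdot\delta v(\theta)\,e_\theta$, we have
$$|\delta u'-\delta u|\le3YN,\qquad \|\delta'-\delta\|\le(3A/B)\|\delta\|.$$
If $Y<1/6$, these bounds give $\Delta\log N\ge-6Y-6A/B$, whichever term attains the maximum in $N$.

Suppose $Y\ge1/6$. By (7), $\delta u'$ is monotone in $r$, with slope at least $YN/(2A)$ in absolute value. Hence $\mathbb P(|\delta u'|\le tYN)\le4t$ for all $t>0$. Since $N'\ge|\delta u'|$,
$$\mathbb E\,\Delta\log N\ge\log Y+\int_0^{1/4}4\log t\,dt\ge\log Y-3.$$
The difference $\log Y-3-\frac12\log^+Y$ is nonnegative for $Y\ge e^6$. On $[1/6,e^6]$ it is at least $-5$, while $\min\{Y,1/Y\}\ge e^{-6}$. □

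#### A.3.3 Kicks

Call $(X,\delta)$ *ready* if $|f|\le B^{-2}$ and, in addition, either $|u|\ge H/2$ or $|\delta y|\ge|\delta u|/2$.

**Lemma 4 (Kicks).** *The constants $A,H,B$ can be chosen so that, for every $\varepsilon_0\in(0,1)$:*

*(i) if $|f|\le B^{-2}$ and $|u|\ge H/2$, a kick has $\mathbb E\,\Delta V\le-C_0-2$;*

*(ii) if $(X,\delta)$ is ready, a kick has $\mathbb E\,\Delta(\log N-V)\ge3/H$;*

*(iii) if $|f|\le B^{-2}$ and $(X,\delta)$ is not ready, then $1/4\le P\le7/4$.*

*Proof.* Choose $A$ so that $\log(kA/(16e))\ge32C_0+10$. Then also $kA/20\ge C_0+2$. Assume $|f|\le B^{-2}$ throughout. Terms $o(1)$ vanish as $B\to\infty$ with $A$ and $H$ fixed, uniformly in all other variables.

*Step 1: The translated belief.* Let $v^+$ be the belief after the translation in a kick. I claim that
$$v^+(a)=k\big(1-\sigma(u+\zeta)\big)+o(1),\qquad v^+(b)=\sigma(u+\zeta)+o(1).\tag{8}$$
The definition of $f$ gives $x-x_0\le B^{-2}$, so $u\ge y+3\log B-1/B$.

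If $y>-\frac52\log B$, then $u$ and the translated $y$ tend to $+\infty$, while the translated $x$ is bounded above. Both $v^+(b)$ and $\sigma(u+\zeta)$ tend to one, and (8) holds.

If $y\le-\frac52\log B$, then $x-x_0=O(B^{-3/2})$ and $u=y+3\log B+o(1)$. Up to factors $1+o(1)$, $v^+$ is proportional to $(k,\,e^{u+\zeta},\,1-k)$, and (8) holds again.

For large $B$, the condition $|u|\le H/2$ forces the second case. There $\omega=O(B^{-3/2})$. If also $|\delta y|<|\delta u|/2$, then (6) gives
$$B\,\delta f=(1-\omega)(\delta y-\delta u)+B\omega\,\delta y=\delta y-\delta u+o(1)\,\delta u.$$
This proves (iii).

*Step 2: The drift of $V$.* By (7) and (8),
$$\Delta u=rk\big(\tfrac12-\sigma(u+\zeta)\big)+o(1).$$
As $H\to\infty$, $\mathbb E\,\sigma(H/4+\zeta)\to5/8$, and $\mathbb E\,r=3A/2$. So for large $H$, and then large $B$, we have $\mathbb E\,\Delta u\le-kA/8$ when $u\ge H/4$. Symmetrically, $\mathbb E\,\Delta u\ge kA/8$ when $u\le-H/4$.

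The slope of $V$ in $|u|$ is $\sigma\big((|u|-H/2)/\sqrt H\big)$. Over a step of length $3A$, it changes by a factor of at most $e^{3A/\sqrt H}$. Thus, for large $H$ and $|u|\ge H/4$,
$$\mathbb E\,\Delta V\le-\frac{kA}{10}\,\sigma\Big(\frac{|u|-H/2}{\sqrt H}\Big).$$
This proves (i). For $|u|\le H/4$ and large $H$,
$$|\Delta V|\le3A\,e^{(3A-H/4)/\sqrt H}\le1/H.$$
So $\mathbb E\,\Delta V\le1/H$ for every $u$.

*Step 3: Expansion.* Take $H\ge3$ and $6A/B\le1/H$. Lemma 3, applied at $v^+$, always gives $\mathbb E\,\Delta\log N\ge-C_0-1$. So (ii) follows from (i) when $|u|\ge H/2$.

Now let $|u|<H/2$ and $|\delta y|\ge|\delta u|/2$. Then $|\delta x|\le3|\delta y|/B$ and $N\le2|\delta y|$. By (8),
$$\delta v^+(a)=v^+(a)\big(1-v^+(a)\big)\delta x-v^+(a)v^+(b)\,\delta y=-\big(k\sigma'(u+\zeta)+o(1)\big)\delta y.$$
We have $|u+\zeta|\le3H/2$ and $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$. For large $B$, the value $Y$ of $Y_a$ at $v^+$ therefore satisfies
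$$\tfrac18\Lambda e^{-|u+\zeta|}\le Y\le2\Lambda e^{-|u+\zeta|},\qquad \Lambda=\frac{kA|\delta y|}N\ge\frac{kA}2.$$
For every $\Lambda>0$, $\int_{\mathbb R}\min\{\Lambda e^{-|t|},e^{|t|}/\Lambda\}\,dt\le4$. Hence $\int_{-H}^H\min\{Y,1/Y\}\,d\zeta\le32$. On the interval $|u+\zeta|\le1$, which has length two, $Y\ge kA/(16e)$. Averaging Lemma 3 over $\zeta$ gives
$$\mathbb E\,\Delta\log N\ge\frac{\log(kA/(16e))-32C_0}{2H}-\frac1H\ge\frac4H.$$
Subtracting $\mathbb E\,\Delta V\le1/H$ proves (ii). □

#### A.3.4 Routine Periods

From now on, $A$, $H$ and $B$ are fixed.

**Lemma 5 (Routine Periods).** *There are $K,C_1,m_1>0$, independent of $\varepsilon_0$, such that a routine array of either sign satisfies the following, up to errors $O(h^{3/2})$:*
$$\Delta V=0,\qquad \Delta\log N\ge-C_1h\,\varepsilon_0(Y_a+Y_b),$$
$$K\Delta|f|\le-m_1h\,\mathbf 1\{|f|>B^{-2}\},\qquad \Delta(P+K|f|)\le-m_1h\,\mathbf 1\{\text{not ready}\}.$$
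*The errors are uniform in $(X,\delta)$ but may depend on $\varepsilon_0$.*

*Proof.* By Lemma 2,
$$X'=X-h(v\cdot\xi^\circ)\xi^\circ+O(h^{3/2}),\qquad \delta'=\delta-h\big(\delta v(a)+B\,\delta v(b)\big)\xi^\circ+O(h^{3/2})\|\delta\|.$$
The terms of order $h$ change neither $u$ nor $\delta u$. They change $\varepsilon_0\|\delta\|$ by at most $h\varepsilon_0B(|\delta v(a)|+B|\delta v(b)|)$. This gives the first two claims.

Put $\tau=\tanh(f/2)$. In $v\cdot\xi^\circ$, the two positive terms sum to $kv(c)e^f$, and the negative term is $-kv(c)$. Hence $v\cdot\xi^\circ=\tau\sum_\theta v(\theta)|\xi^\circ_\theta|$. It follows that
$$f'=f-h\alpha\tau+O(h^{3/2}),\qquad \alpha=(1-\omega+B\omega)\sum_\theta v(\theta)|\xi_\theta^\circ|\ge k.$$
The function $\alpha$ and its gradient are bounded. The derivatives of $f$ are bounded, so the error is also $O(h^{3/2})$ after differentiation in $X$. Thus
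$$\delta f'=\big(1-\tfrac12h\alpha(1-\tau^2)\big)\delta f-h\tau\,D\alpha\,\delta+O(h^{3/2})\|\delta\|.$$

If $P=2$, then $\Delta P\le0$. If $P<2$, then $\|\delta\|$ is at most a constant times $|\delta u|$, and $\delta u'=\delta u\,(1+O(h^{3/2}))$. In both cases, for some constant $C$ and small $h$,
$$\Delta P\le-\tfrac12hkP\,\mathbf 1\{P<2\}+Ch|\tau|+O(h^{3/2}),\qquad \Delta|f|\le-hk|\tau|+O(h^{3/2}).$$
Take $K=(C+1)/k$ and $m_1=\min\{k/8,\ \tanh(B^{-2}/2)\}$. The last two claims follow, using Lemma 4(iii). □

#### A.3.5 Combining the Arrays

Draw a kick with probability $\gamma h$, each of the two probes with probability $\gamma'h$, and a routine array otherwise.

Kicks and probes move $X$ by a bounded amount. Choose $\kappa$ so that they satisfy $\kappa(|\Delta P|+K|\Delta f|)\le1/H$. Put $C_2=C_0+2+3A$. Since $V$ is 1-Lipschitz in $u$, Lemmas 3 and 4 give the following.

- A kick has $\mathbb E\,\Delta\Phi\ge2/H$ when $(X,\delta)$ is ready, and $\mathbb E\,\Delta\Phi\ge-C_2$ always.
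- A probe of $\theta$ has $\mathbb E\,\Delta\Phi\ge\frac12\log^+Y_\theta-C_2$.
- Both have $|\Delta W|\le C_2$. A kick has $\mathbb E\,\Delta W\le-2/H$ when $|f|\le B^{-2}$ and $|u|\ge H/2$.

Choose $\gamma$, and then $\gamma'$, so that
$$\gamma(C_2+2/H)\le\kappa m_1,\qquad 2\gamma'(C_2+1)\le\gamma/H.$$
Next choose $\varepsilon_0$ so that
$$C_1\varepsilon_0Y\le\gamma'\big(\tfrac12\log^+Y+1\big)\qquad\text{for all }Y\in[0,A/\varepsilon_0].$$
This is possible. For $Y\le\varepsilon_0^{-1/2}$, the left side is at most $C_1\sqrt{\varepsilon_0}$. For larger $Y$, it is at most $C_1A$, while the right side tends to infinity as $\varepsilon_0\to0$.

**Part (i).** If $(X,\delta)$ is ready, kicks contribute at least $2\gamma h/H$ to $\mathbb E\,\Delta\Phi$. If it is not, kicks and the routine change in $P+K|f|$ together contribute at least $(\kappa m_1-\gamma C_2)h\ge2\gamma h/H$, up to $O(h^{3/2})$. Hence, everywhere,
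$$\frac{\mathbb E\,\Delta\Phi}h\ge\frac{2\gamma}H+\sum_{\theta\in\{a,b\}}\Big[\gamma'\big(\tfrac12\log^+Y_\theta-C_2\big)-C_1\varepsilon_0Y_\theta\Big]-O(\sqrt h)\ge\frac\gamma H-O(\sqrt h).$$
For small $h$, this is at least $\gamma/(2H)$.

**Part (ii).** Consider $X$ outside the compact set $\{|f|\le B^{-2},\ |u|\le H/2\}$. If $|f|>B^{-2}$, routine arrays lower $W$ at rate at least $\kappa m_1$. Otherwise kicks lower it. The same accounting gives $\mathbb E\,\Delta W/h\le-\gamma/H+O(\sqrt h)$.

**Part (iii).** For a routine array and $\theta\ne c$,
$$\mathbb E(\ell_{i\theta}-\ell_{ic})=-\tfrac h2z_i^2\big((\xi_\theta^\circ)^2-k^2\big),$$
$$\mathbb E\,e^{\ell_{i\theta}-\ell_{ic}}-1=\tfrac h2z_i^2(\xi^\circ_\theta+k)\Big[\frac{\xi^\circ_\theta+k}p-(\xi^\circ_\theta-k)\Big]+O(h^{3/2}).$$
The first coefficient of $h$ is negative because $k<1/2$. If $p>1$, the second is negative because $1/p<1-2k$. Kicks and probes have total probability at most $3\gamma h$, and their arrays are bounded independently of $\gamma$ and $h$. Requiring $\gamma$ to be small enough, at the point where it is chosen, preserves both signs.

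**Finite support.** With all constants fixed, $\Delta\Phi$ and $\Delta W$ are continuous in the array, uniformly in $(X,\delta)$. This follows from Section A.1 and the Lipschitz properties of $W$ and $\beta$. Replace the distributions of $r$ and $\zeta$ by uniform distributions on sufficiently fine grids. All three parts then hold with $\lambda=\gamma h/(8H)$. □

### A.4 Proof of Theorem 2

Say that two beliefs are *$\varepsilon$-opposed* if they assign probability above $1-\varepsilon$ to different states.

**Lemma 6 (Steering).** *There is a finite set of arrays, closed under relabeling of the states and containing the translations by $\pm e_\theta$, with the following property. For every $\varepsilon\in(0,1/2)$ and $X\ne\tilde X$, some finite string of these arrays makes the two beliefs $\varepsilon$-opposed.*

*Proof.* Take the six translations and the arrays $\ell^+(\xi,h_1)$, where $\xi$ runs over the permutations of $(1,0,2)$ and $h_1$ is a small constant.

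Let $\Gamma=\tilde X-X$, and suppose $\|\Gamma\|\ge d>0$. Number the states so that $\Gamma_1\ge\Gamma_2\ge\Gamma_3$. After exchanging the copies and renumbering if necessary, $\Gamma_1-\Gamma_2\ge d/2$.

Translations leave $\Gamma$ unchanged. Use them to make $|X_1-X_2|\le1$ and to make state 3 very unlikely in both copies. We can thus arrange that $m=\tilde v(1)-v(1)$ is at least
$$m(d)=\tfrac12\min_{|t|\le1}\big[\sigma(t+d/2)-\sigma(t)\big]>0,$$
and that $v(3),\tilde v(3)\le m/10$.

Apply $\ell^+(\xi,h_1)$ with $\xi=(1,0,2)$. By Lemma 2, $\Gamma_1-\Gamma_3$ rises by
$$h_1(\tilde v-v)\cdot\xi+O(h_1^{3/2})\|\tilde v-v\|_1.$$
Here $(\tilde v-v)\cdot\xi\ge0.8m$ and $\|\tilde v-v\|_1\le2.2m$. So the rise is at least $h_1m(d)/2$, for a small $h_1$ that does not depend on $d$.

Repeating this makes $\|\Gamma\|$ as large as desired. Finally, with the states numbered as above, translate so that $X_1-X_3$ is within one of $-\|\Gamma\|/2$ and state 2 is negligible. One copy is then nearly certain of state 3, and the other of state 1. □

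**Step 1: The societies.** Let $\nu_c=\nu$, and obtain $\nu_a$ and $\nu_b$ by exchanging the label $c$ with $a$ and with $b$. Let $J$ consist of their supports and the arrays of Lemma 6. Give each individual the signal space $S_i=J\cup\{o\}$, where $o$ is one extra signal. Fix a small $\varepsilon_1>0$.

For part (i), define $l(\cdot|\theta)$ as follows. With probability $1-\varepsilon_1$, everyone sees the same $\ell\in J$, drawn from $\nu_\theta$. With probability $\varepsilon_1$, the profile is uniform on $S$. Set
$$\hat l_i(\ell|\theta)=e^{\ell_{i\theta}}/M\qquad(\ell\in J),$$
with $M$ large enough to leave positive probability for $o$. For small $\varepsilon_1$, Proposition 1(iii) gives consistency in every true state.

For part (ii), keep this $l(\cdot|c)$ and set
$$\hat l_i(\ell|\theta)=l_i(\ell|c)\,e^{\ell_{i\theta}-\ell_{ic}}\qquad(\ell\in J).$$
Assign the remaining probability to $o$. It equals $\varepsilon_1/|S_i|$ when $\theta=c$. By Proposition 1(iii), it is bounded away from zero as $\varepsilon_1\to0$ when $\theta\ne c$. For $\theta\ne c$, let $l(\cdot|\theta)$ be the product of the $\hat l_i(\cdot|\theta)$. Perceptions are then correct.

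In both societies, signals have full support, and the translation by $e_\theta$ is good news for $\theta$. When $c$ is true, the realized array has law $(1-\varepsilon_1)\nu+\varepsilon_1\nu'$, where every array in the support of $\nu'$ has size $O(\log(1/\varepsilon_1))$. I treat this true state. In part (i), the other two follow by relabeling.

**Step 2: The drift inequalities.** The arrays in the support of $\nu$ have maps with bounded second derivatives. Hence there is $d^*>0$ such that, whenever $0<\|\tilde X-X\|\le d^*$,
$$\mathbb E_\nu\,\Phi\big(G_\ell(X),\,G_\ell(\tilde X)-G_\ell(X)\big)\ge\Phi(X,\tilde X-X)+\tfrac32\lambda.\tag{9}$$
By Lemma 1, any array changes $W$ and $\Phi$ by at most a constant times $1+|\ell|$. This holds whether the second argument of $\Phi$ is a derivative or the difference of the two copies. Since $\varepsilon_1\log(1/\varepsilon_1)\to0$, we can fix $\varepsilon_1$ so that (9) and parts (i) and (ii) of Proposition 1 all hold for the actual society, with margin $\lambda$.

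From now on, let $C$ bound all these increments. I repeatedly use the fact that a martingale with bounded increments is almost surely $o(t)$.

**Step 3: The exponent.** Let $\delta_t=(\partial X_t/\partial X_1)\delta$. The process $\Phi(X_t,\delta_t)$ has drift at least $\lambda$, so almost surely $\liminf_t\Phi(X_t,\delta_t)/t\ge\lambda$. Since $W\ge0$ and $\beta$ is bounded, Definition 2(a) follows.

**Step 4: The copies are often apart.** Take distinct priors. By Lemma 1, $d_t>0$ for all $t$, and $d_t$ grows at most linearly. So $\Phi(X_t,\tilde X_t-X_t)$ is bounded above by $O(\log t)$. Its drift is at least
$$\lambda-(\lambda+C)\,\mathbf 1\{d_t>d^*\}.$$
Almost surely, therefore, the dates with $d_t>d^*$ have lower density at least $\rho_0=\lambda/(\lambda+C)$.

**Step 5: The copies are rarely near the boundary.** Choose $R_0$ so that $W$ has drift at most $-\lambda$ wherever $W>R_0$. For $R>R_0$, let $\chi$ vanish on $(-\infty,R_0]$, with slope rising linearly to one on $[R_0,R]$ and equal to one thereafter. Taylor's theorem bounds the drift of $\chi(W(X_t))$ above by
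$$-\lambda\,\mathbf 1\{W(X_t)\ge R\}+\frac{C^2}{2(R-R_0)}.$$
Since $\chi\ge0$, the dates with $W(X_t)\ge R$ almost surely have upper density at most $C^2/(2\lambda(R-R_0))$. The same holds for $\tilde X_t$. Fix $R$ so that this bound is at most $\rho_0/4$. Then the pair of copies visits the compact set
$$\mathcal K=\big\{(X,\tilde X):\ W(X)\le R,\ W(\tilde X)\le R,\ \|\tilde X-X\|\ge d^*\big\}$$
with lower density at least $\rho_0/2$.

**Step 6: Opposite verdicts.** Fix $\varepsilon$. Being $\varepsilon$-opposed is an open condition. By Lemma 6 and compactness, there is $T$ such that every pair in $\mathcal K$ becomes $\varepsilon$-opposed after some string of at most $T$ steering arrays. Each steering array has positive probability. So each visit to $\mathcal K$ is followed by opposition within $T$ periods with conditional probability at least some $q>0$.

Apply the martingale strong law along each residue class of dates modulo $T+1$. The dates that are followed by opposition within $T$ periods almost surely have lower density at least $q\rho_0/2$. Each date of opposition accounts for at most $T+1$ of them. Definition 2(b) holds with
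$$\rho=\frac{q\rho_0}{2(T+1)},$$
which does not depend on the priors. □

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Draw two priors independently. They are almost surely distinct, so Definition 2(b) gives $\limsup_t\|\tilde v_t-v_t\|_{TV}=1$ almost surely. By the triangle inequality, the forecast errors cannot have limit superior below $1/2$ for both copies.

Conditional on the signals, these two events are independent and have the same probability. That probability has square zero almost surely, so it is zero. □

*Proof of Corollary 2.* Steps 3–5 above use only the drift inequalities of Step 2 and bounded increments. The increments are continuous in the array, uniformly in the beliefs and the direction. For the difference of two copies, this follows by integrating $DG_\ell$ along the segment between them.

The inequalities therefore hold with margin $\lambda/2$ after a small perturbation of $l$ and $\hat l$. Step 3 gives Definition 2(a). Step 5 gives a positive density of visits to a compact set of distinct pairs, on which $\|\tilde v-v\|_{TV}$ is bounded away from zero. □
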